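\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\pr}}
\newcommand{\Op}{O_{\pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\rightsquigarrow}

\title{Monte Carlo integration with many control variates:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portier and Segers proved a central limit theorem for the least squares Monte Carlo estimator with $m$ control variates and $n$ sample points, under a condition that forces $m=o(n^{1/2})$. We work under a much weaker condition, which admits unbounded control variates and values of $m$ up to $o(n/\log n)$. The estimator is shown to differ from the oracle estimator by the empirical covariance between the residuals and one deterministic function, the effective leverage. Necessary and sufficient conditions follow for the oracle rate, for equivalence with the oracle, and for asymptotic normality. If the leverage function $q$ has fourth moment $o(n^3)$, the effective leverage is $q/n$, and this range is sharp. For tensor Legendre polynomials in $d$ variables, equivalence with the oracle holds for all integrands if and only if $m^2(\log m)^{d-1}=o(n)$. For Hermite polynomials the threshold is $m=\frac12\log n$. For Fourier bases, $m\log m=o(n)$ suffices.
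\end{abstract}

\section{Introduction}

A Monte Carlo estimate of an integral can be improved by subtracting from the integrand a linear combination of functions whose integrals are known, the control variates \cite{GS}. With the best combination, $n$ sample points give an error with standard deviation $\sigma_n/\sqrt n$, where $\sigma_n$ is the $L^2$ distance from the integrand to the span of the constants and the control variates. We call this procedure the oracle. In practice the combination is fitted on the sample itself, which gives the ordinary least squares Monte Carlo (OLSMC) estimator. More control variates make $\sigma_n$ smaller, so one would like to know how large their number $m_n$ can be before the estimator stops behaving like the oracle.

Portier and Segers \cite{PS} gave a sufficient condition in terms of the leverage function $q_n$, the sum of squares of the orthonormalized control variates. If
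\begin{equation}\label{eq:PS}
\sup_x q_n(x)=o(n/m_n),
\end{equation}
then the OLSMC estimator is asymptotically equivalent to the oracle, and it is asymptotically normal under the Lindeberg condition. Condition \eqref{eq:PS} excludes unbounded control variates. It requires $m_n=o(n^{1/2})$ in general and $m_n=o(n^{1/3})$ for Legendre polynomials. The product $m_n\sup q_n$ also governs the non-asymptotic bounds of \cite{LPS}.

The same question has since been studied for regression adjustment in randomized experiments, where a finite population is sampled without replacement. Lei and Ding \cite{LD} identify the leading bias term as a covariance between leverages and residuals. In our notation, their expansion requires $(\sup q_n/n)^2m_n\log m_n\to0$. For nearly constant leverages, it gives asymptotic normality up to $m_n$ of order $n^{2/3}$, apart from logarithms. The same order is reached in \cite{CKR} for misspecified regression with random design. Larger values of $m_n$ have been obtained by changing the estimator: about $n^{3/4}$ by cross-fitting \cite{CMO}, and $o(n)$ by debiasing \cite{LYW}. Closest to our expansion is the work of Song \cite{Song}, who reaches every power of $n$ below one by adding weighted sums of residuals derived from a truncated Neumann series. For the uncorrected estimator, these results provide sufficient conditions only, and they stop at $n^{2/3}$.

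In this paper the estimator is left as it is, and \eqref{eq:PS} is replaced by conditions that are necessary and sufficient. Our standing assumption holds, for instance, if $\sup q_n=o(n/\log m_n)$, or if the $p$th moment of $q_n$ is $o(n^{p-1})$ for some $p>1$. Under it, we construct a function $\lambda_n$, not depending on the integrand, which accounts for the whole difference between the estimator and the oracle. Our main result is that the conclusions of \cite{PS} hold for all integrands \emph{if and only if} $\lambda_n$ is itself well approximated by the control variates. When the fourth moment of $q_n$ is $o(n^3)$, one can take $\lambda_n=q_n/n$. This fails at $m_n\asymp n^{3/4}$, where even a constant leverage function does not guarantee the central limit theorem.

Section~\ref{sec:method} fixes the notation and Section~\ref{sec:main} states the results. Their consequences for the computational budget are described in Section~\ref{sec:cost}. Exact thresholds for some classical families are computed in Section~\ref{sec:ex}, and open problems are listed in Section~\ref{sec:concl}. The proofs are in Section~\ref{sec:proofs}.

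\section{Control variates and orthogonal projections}\label{sec:method}

Let $X_1,\dots,X_n$ be independent with law $P$ on a measurable space $S$, and let $P_n$ be their empirical measure. Write $P(f)=\int f\,dP$ and $\|f\|=P(f^2)^{1/2}$. The control variates are $m$ linearly independent, centered functions in $L^2(P)$. Together with the constants they span a space $\F$, with orthogonal projection $\Pi$. For an integrand $f\in L^2(P)$, put
\[
\mu=P(f),\qquad \eps=f-\Pi f,\qquad \sigma=\|\eps\|.
\]
The error of the oracle is $P_n(\eps)$.

Let $\hat f$ minimize $P_n\{(f-v)^2\}$ over $v\in\F$, and let $\hat\eps=f-\hat f$. The OLSMC estimator and its variance estimator are
\[
\hat\mu=P(\hat f),\qquad \hat\sigma^2=P_n(\hat\eps^2).
\]
The former is well-defined if all minimizers have the same integral. Note that $P_n(v\hat\eps)=0$ for all $v\in\F$.

Let $z=(1,z_1,\dots,z_m)'$ be an orthonormal basis of $\F$. If $P_n(zz')$ is invertible, put $\hat\theta=P_n(zz')^{-1}P_n(z\eps)$ and $\hat\delta=z'\hat\theta$. Then
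\begin{equation}\label{eq:basic}
\hat\eps=\eps-\hat\delta,\qquad \hat\mu-\mu=P(z)'\hat\theta,\qquad \hat\sigma^2=P_n(\eps^2)-P_n(\hat\delta^2).
\end{equation}
The kernel of $\Pi$ is $K(x,u)=z(x)'z(u)$, and the leverage function of \cite{PS} is $q(x)=K(x,x)-1$. It satisfies $P(q)=m$.

\section{Limit theorems for a growing number of control variates}\label{sec:main}

\subsection{Set-up}

All the objects above may depend on $n$, including $(S,P)$, and limits are taken as $n\to\infty$. We assume that $m_n\to\infty$ and $\F_n\ne L^2(P)$. A \emph{sequence of integrands} is any sequence $f_n\in L^2(P)$ with $\sigma_n>0$. Theorem~1 of \cite{PS} says that \eqref{eq:PS} implies the following two properties of the control variates.
\begin{itemize}
\item[(R)] For every sequence of integrands, $\hat\mu_n-\mu_n=\Op(\sigma_n/\sqrt n)$.
\item[(L)] For every sequence of integrands, $\hat\mu_n-\mu_n=P_n(\eps_n)+\op(\sigma_n/\sqrt n)$.
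\end{itemize}
The letters stand for rate and linearization. Both properties include the assertion that $\hat\mu_n$ is well-defined with probability tending to one.

\subsection{Leverage condition}

Put $\ell_n=(1+q_n)/n$.

\begin{condition}[Leverage]\label{c:lev}
We have $nP(\ell_n\1\{\ell_n>1\})\to0$, and there are integers $r_n\ge2$ such that
\[
r_n\bigl\{nP(\ell_n^{r_n}\1\{\ell_n\le1\})\bigr\}^{1/r_n}\to0 .
\]
\end{condition}

Each of the following two assumptions implies Condition~\ref{c:lev}:
\begin{align}
\sup\nolimits_x q_n(x)&=o(n/\log m_n),\label{eq:sup}\\
P(q_n^p)&=o(n^{p-1})\quad\text{for some fixed real }p>1.\label{eq:mom}
\end{align}
For \eqref{eq:sup}, take $r_n=\lceil\log m_n\rceil$ and use $nP(\ell_n^r)\le(m_n+1)(\sup\ell_n)^{r-1}$. For \eqref{eq:mom}, take any fixed integer $r\ge p$. Assumption \eqref{eq:sup} is of the type used to ensure that least squares approximation is stable \cite{CDL}. Assumption \eqref{eq:PS} implies \eqref{eq:mom} with $p=2$.

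\subsection{Main results}

Call a sequence of deterministic functions $\lambda_n\in L^1(P)$ an \emph{effective leverage} if, for every sequence of integrands,
\begin{equation}\label{eq:exp}
\hat\mu_n-\mu_n=P_n(\eps_n)-P_n(\lambda_n\hat\eps_n)+\op(\sigma_n/\sqrt n).
\end{equation}
Adding an element of $\F_n$ to $\lambda_n$ has no effect on \eqref{eq:exp}. A \emph{symmetry} is a measurable map $\phi:S\to S$ that preserves $P$ and satisfies $v\circ\phi\in\F_n$ for all $v\in\F_n$.

\begin{theorem}[Expansion]\label{t:exp}
Under Condition~\ref{c:lev}, the OLSMC estimator is well-defined with probability tending to one, and an effective leverage exists. It can be chosen as follows.
\begin{itemize}
\item[(i)] If Condition~\ref{c:lev} holds with $r_n=4$, in particular if $P(q_n^4)=o(n^3)$, then $\lambda_n=q_n/n$.
\item[(ii)] If $\sup q_n=O(n^{3/4})$, then
\[
\lambda_n(x)=\frac{q_n(x)}n+\frac1{n^2}\int K_n(x,u)^2\{K_n(u,u)+K_n(x,u)\}\,P(du).
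\]
\item[(iii)] If $\F_n$ contains every bounded function that is almost everywhere invariant under each symmetry, then $\lambda_n=0$.
\end{itemize}
\end{theorem}

In general, $\lambda_n$ is given by the convergent series \eqref{eq:series} below.

\begin{theorem}[Rate and linearization]\label{t:rate}
Suppose Condition~\ref{c:lev} holds and let $\lambda_n$ be any effective leverage. Then \textup{(R)} holds if and only if there are $v_n\in\F_n$ such that $g_n=\lambda_n-v_n$ satisfies
\begin{equation}\label{eq:tight}
\sum_{i=1}^n g_n(X_i)^2=\Op(1).
\end{equation}
Property \textup{(L)} holds if and only if the same is true with $\op(1)$ in place of $\Op(1)$, that is, if and only if
\begin{equation}\label{eq:crit}
\inf_{v\in\F_n}nP[\min\{(\lambda_n-v)^2,1\}]\to0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
If Condition~\ref{c:lev} holds with $r_n=4$, then \textup{(L)} is equivalent to
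\begin{equation}\label{eq:critq}
\inf_{v\in\F_n}P[\min\{(q_n-v)^2,n^2\}]=o(n).
\end{equation}
If Condition~\ref{c:lev} holds with $r_n=2$, then \textup{(L)} holds.
\end{corollary}

The first assertion combines Theorems~\ref{t:exp}(i) and~\ref{t:rate}. The second follows from the first on taking $v=-1$. We now turn to the limit law.

\begin{condition}[Lindeberg]\label{c:lin}
For every $t>0$, we have $P(\eps_n^2\1\{|\eps_n|>t\sigma_n\sqrt n\})=o(\sigma_n^2)$.
\end{condition}

Let (N) be the property that every sequence of integrands satisfying Condition~\ref{c:lin} also satisfies
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\mu_n-\mu_n)/\sigma_n\dto\mathcal N(0,1).
\end{equation}

\begin{theorem}[Asymptotic normality]\label{t:clt}
Suppose Condition~\ref{c:lev} holds and let $\lambda_n$ be any effective leverage.
\begin{itemize}
\item[(i)] If \eqref{eq:crit} holds, then, for every sequence of integrands, \eqref{eq:clt} is equivalent to Condition~\ref{c:lin}.
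\item[(ii)] Let $P$ be atomless. Then \textup{(N)} holds if and only if there are $v_n\in\F_n$ such that $g_n=\lambda_n-v_n$ satisfies \eqref{eq:tight} and
\begin{equation}\label{eq:small}
\sum_{i=1}^n g_n(X_i)^2\1\{|g_n(X_i)|\le t_n\}=\op(1)\quad\text{for every sequence }t_n\to0 .
\end{equation}
\item[(iii)] Condition~\ref{c:lin} implies that $\hat\sigma_n^2/\sigma_n^2\to1$ in probability.
\end{itemize}
\end{theorem}

Under Conditions~\ref{c:lev} and~\ref{c:lin} and \eqref{eq:crit}, the standard normal confidence intervals are therefore asymptotically exact.

\subsection{Discussion}

\begin{remark}[Comparison with the earlier condition]
Corollary~\ref{cor} and Theorem~\ref{t:clt} show that both theorems of \cite{PS} follow from $P(q_n^2)=o(n)$ alone. The additional assumption on the integrand made in Remark~1 of that paper is not needed. More generally, both theorems hold if $P(q_n^4)=o(n^3)$ and $\|q_n-\Pi_nq_n\|^2=o(n)$.
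\end{remark}

\begin{remark}[Bias correction]
By \eqref{eq:exp}, the estimator $\hat\mu_n+P_n(\lambda_n\hat\eps_n)$ is always equivalent to the oracle. For $\lambda_n=q_n/n$ it is the analogue, for independent sampling, of the corrected estimator of \cite{LD}. If $\sup q_n=O(m_n)$, this correction is thus valid for $m_n=o(n^{3/4})$. Example~\ref{ex:34} shows that the range cannot be extended.
\end{remark}

\begin{remark}[Outside the leverage condition]
When Condition~\ref{c:lev} fails, (L) can often be ruled out by the next proposition, which needs no assumption on $q_n$.
\end{remark}

\begin{proposition}\label{p:empty}
Suppose that, along a subsequence, there are sets $A_n$ with $\1_{A_n}\notin\F_n$, $P(A_n)=O(1/n)$ and $n\|\Pi_n\1_{A_n}\|^2\ge5$. Then \textup{(L)} fails.
\end{proposition}

\section{Computational cost}\label{sec:cost}

A direct implementation of the estimator takes about $\mathcal B=nm_n^2$ operations \cite[Section~4]{PS}. Suppose that $\sigma_n\asymp m_n^{-\alpha}$ with $\alpha>1$ and that $m_n\asymp n^a$. Whenever (R) holds, the error is
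\[
\Op\bigl(\mathcal B^{-1/2-(\alpha-1)a/(1+2a)}\bigr).
\]
It thus pays to take $a$ as large as possible. For Legendre polynomials, Example~\ref{ex:leg} raises the supremum of the admissible values of $a$ from $1/3$ to $1/2$, so that $a/(1+2a)$ goes from $1/5$ to $1/4$. For Fourier bases, Example~\ref{ex:sym} raises it from $1/2$ to $1$, and $a/(1+2a)$ goes from $1/4$ to $1/3$.

If only evaluations of the integrand are counted, consider a periodic function of $d$ variables with Sobolev smoothness $k$. The Fourier basis gives $\sigma_n=O(m_n^{-k/d})$. The OLSMC estimator then attains the optimal randomized rate $n^{-1/2-k/d}$ \cite{Novak} up to a logarithmic factor, whereas \eqref{eq:PS} limits the guaranteed exponent to $1/2+k/(2d)$.

\section{Examples}\label{sec:ex}

\begin{example}[Fourier bases, spherical harmonics, post-stratification]\label{ex:sym}
Let $P$ be uniform. Let $\F_n$ be a translation-invariant space of trigonometric polynomials on a torus, or the spherical polynomials up to a given degree, or the step functions on $m_n+1$ equal cells of $[0,1)$. In each case $q_n=m_n$. Theorem~\ref{t:exp}(iii) applies, the symmetries being translations, rotations, and cyclic shifts within a cell, respectively. Hence (L) and (N) hold as soon as
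\[
m_n\log m_n=o(n).
\]
The logarithm cannot be removed in this generality. If $m_n\log m_n\ge cn$ with $c>1$, then, by the coupon collector theorem, some cell is empty with probability tending to one, and the post-stratified estimator is undefined. \hfill$\bigtriangleup$
\end{example}

\begin{example}[Constant leverage is not enough]\label{ex:34}
Let $S$ consist of $k$ circles of equal probability, the angle $\omega$ on each circle having density $(1+\cos3\omega)/(2\pi)$. Let $\F_n$ consist of the functions whose restriction to each circle is a combination of $1,\cos\omega,\sin\omega$. The kernel is $k\{1+2\cos(\omega-\omega')\}$ for two points on the same circle, and zero otherwise. Thus $q_n=m_n=3k-1$, and (L) holds for $k=o(n^{3/4})$.

Now let $k\sim cn^{3/4}$ with $c>0$. Since $(1+2\cos\omega)^3=7+12\cos\omega+6\cos2\omega+2\cos3\omega$, we have $\int K_n(\cdot,u)^3P(du)=k^2(7+\cos3\omega)$. By Theorem~\ref{t:exp}(ii), $(k/n)^2\cos3\omega$ is an effective leverage. The integrand $f=\cos3\omega$ has $\Pi_nf=1/2$ and $\sigma_n=1/2$, and $P_n(f\hat\eps_n)=\hat\sigma_n^2$. Therefore
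\[
\sqrt n\,(\hat\mu_n-\mu_n)/\sigma_n\dto\mathcal N(-c^2/2,\,1).
\]
The left-hand side of \eqref{eq:critq} is zero here. So $P(q_n^4)=o(n^3)$ cannot be weakened to $P(q_n^4)=O(n^3)$, either in Theorem~\ref{t:exp}(i) or as a hypothesis for Corollary~\ref{cor}. \hfill$\bigtriangleup$
\end{example}

\begin{example}[Legendre polynomials]\label{ex:leg}
Fix $d\ge1$. Let $P$ be uniform on $[-1,1]^d$ and let $\F_n$ consist of the polynomials of degree at most $N$ in each variable, so that $m_n+1=(N+1)^d$. We show that, with no further assumption,
\begin{equation}\label{eq:leg}
\text{(L) holds}\quad\Longleftrightarrow\quad m_n^2(\log m_n)^{d-1}=o(n).
\end{equation}

Let $Q_j$ be the Legendre polynomials and put $\chi=\sum_{j=0}^N(2j+1)Q_j^2$. Then $1+q_n(x)=\prod_{i=1}^d\chi(x_i)$. From $|Q_j|\le1$ and $Q_j(x)^2\le2/(\pi j\sqrt{1-x^2})$ \cite[Theorem~7.3.3]{Szego}, we get $\chi(x)\le C\min(N^2,N/\sqrt{1-x^2})$. Hence $\int\chi^4=O(N^6)$ and $P(q_n^4)=O(m_n^6)$.

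Put $a_s=4^{-s}\binom{2s}s\asymp(s+1)^{-1/2}$. By Adams' formula \cite{Adams}, $\frac12\int_{-1}^1Q_j^2Q_{2s}$ equals $a_s^2a_{j-s}/\{(2j+2s+1)a_{j+s}\}$ for $s\le j$, and it vanishes for $s>j$. The function $\chi$ is even, and its squared orthonormal coefficient of degree $2s$, for $0\le s\le N$, is therefore of exact order
\[
(s+1)\Bigl\{\frac1{s+1}\sum_{j=s}^N\Bigl(\frac{j+1}{j-s+1}\Bigr)^{1/2}\Bigr\}^2\asymp\frac{N(N-s+1)}{s+1}.
\]
The sum $A$ of all squared coefficients is of order $N^2\log N$. The sum $A'$ of those with $2s>N$ is of order $N^2$. By the product structure,
\[
\|q_n-\Pi_nq_n\|^2=A^d-(A-A')^d\asymp m_n^2(\log m_n)^{d-1}.
\]

Suppose first that $m_n^2=o(n)$, so that $q_n/n$ is an effective leverage. Any $g_n\in q_n/n+\F_n$ has degree at most $2N$ in each variable, whence $\sup g_n^2\le(2N+1)^{2d}P(g_n^2)=o(n)P(g_n^2)$. By Chebyshev's inequality, $\sum_ig_n(X_i)^2=nP(g_n^2)\{1+\op(1)\}$. Theorem~\ref{t:rate} now gives \eqref{eq:leg} in this range. It also shows that (R) is equivalent there to $m_n^2(\log m_n)^{d-1}=O(n)$. Since \eqref{eq:tight} forces $\sup|g_n|\to0$, Theorem~\ref{t:clt}(ii) shows that (N) is equivalent there to (L).

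Suppose next that $m_n^2/n\not\to0$. Along a subsequence, choose $j\le N$ with $j^{2d}\sim cn$ for a small constant $c>0$. Put $A_n=[1-1/(2j^2),1]^d$ and $v(x)=\prod_i\sum_{s\le j}(2s+1)Q_s(x_i)$. Since $Q_s(1)=1$ and $|Q_s'|\le s^2$, we have $v\ge2^{-d}(j+1)^{2d}$ on $A_n$, while $\|v\|^2=(j+1)^{2d}$. Thus $\|\Pi_n\1_{A_n}\|^2\ge P(v\1_{A_n})^2/\|v\|^2\ge64^{-d}j^{-2d}$, and Proposition~\ref{p:empty} shows that (L) fails. \hfill$\bigtriangleup$
\end{example}

\begin{example}[Hermite polynomials]
Let $P$ be standard normal, with distribution function $\Phi$, and take the normalized Hermite polynomials $H_1,\dots,H_{m_n}$. As $q_n$ is unbounded, \eqref{eq:PS} never holds. Yet (L) holds if $m_n\le c\log n$ with $c<1/2$, and it fails if $m_n\ge c\log n$ with $c>1/2$.

For the first claim, hypercontractivity \cite[Theorem~5.10]{Janson} gives $P(|H_j|^{2p})\le(2p-1)^{jp}$, so that $P(q_n^p)\le m_n^p(2p-1)^{pm_n}$. If $p\in(1,2)$ is close enough to $1$, then $cp\log(2p-1)<p-1$. So \eqref{eq:mom} holds, and Corollary~\ref{cor} applies with $r_n=2$.

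For the second claim, fix $t$ so large that $\alpha=1-\Phi(\sqrt{t/2})-e^{-ct/2}>0$. Let $A_n=[x_n,\infty)$ have probability $6/(\alpha n)$, so that $x_n^2\sim2\log n$. Let $X,Y$ be jointly normal, each with law $P$, with correlation $\varrho=\exp(-t/x_n^2)$. Since $x_n^2(1-\varrho)/(1+\varrho)\le t/2$, conditioning on $X$ and then using Mehler's formula gives
\[
P(A_n)\{1-\Phi(\sqrt{t/2})\}\le\pr(X,Y\in A_n)=\sum_{j\ge0}\varrho^jP(H_j\1_{A_n})^2\le\|\Pi_n\1_{A_n}\|^2+\varrho^{m_n}P(A_n).
\]
Hence $n\|\Pi_n\1_{A_n}\|^2\ge6+o(1)$, and Proposition~\ref{p:empty} applies. \hfill$\bigtriangleup$
\end{example}

\section{Concluding remarks}\label{sec:concl}

Under Condition~\ref{c:lev}, the number of usable control variates is determined by the part of the effective leverage that lies outside their span. Two questions are not settled here.

\paragraph{Proportional growth.} Condition~\ref{c:lev} excludes $m_n\asymp n$. In that regime the estimation of the coefficients is expected to increase the asymptotic variance, so that \eqref{eq:exp} would need a further term.

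\paragraph{Closed forms.} Beyond $n^{3/4}$ and without symmetry, our criteria remain exact, but $\lambda_n$ is known only through the series \eqref{eq:series}. An efficient way to compute it would give a practical correction in the whole range.

\section{Proofs}\label{sec:proofs}

The plan is to construct calibration weights, in the sense of \cite{DS}, whose conditional expectation given their own sample point is exactly one. An Efron--Stein inequality then bounds their fluctuations by a small multiple of the weights themselves, and this forces all of them to be close to one. The combination of rank-one updates with Efron--Stein inequalities is standard in random matrix theory \cite{EK}. Reweighting to remove the bias caused by matrix inversion is also used in sketching \cite{NGDL}.

Condition~\ref{c:lev} is assumed except in the proof of Proposition~\ref{p:empty}. We drop the index $n$, take $n$ large, and write $g_i=g(X_i)$ for a function $g$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $|\cdot|_2$ and $|\cdot|_F$. The letter $C$ denotes an absolute constant.

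Fix a positive sequence $\kappa\to0$ with $nP(\ell^r\1\{\ell\le1\})\le(\kappa/r)^r$, and put
\[
\eta=\sqrt\kappa/r,\qquad S_0=\{\ell\le\eta\},\qquad y=n^{-1/2}z\1_{S_0},\qquad l=|y|^2=\ell\1_{S_0}.
\]
By Markov's inequality,
\[
\gamma:=nP\{\max(\ell,1)\1_{S_0^c}\}\le\kappa^{r/2}+nP(\ell\1\{\ell>1\})\to0 .
\]
The matrix $I-nP(yy')$ is positive semidefinite with trace at most $\gamma$. With probability tending to one, all sample points lie in $S_0$, in which case $M=\sum_iy_iy_i'$ equals $P_n(zz')$. Let $B$ be the set of the last $\lfloor n/4\rfloor$ indices, let $B'$ be the block of the same size just before it, and define the event
\[
G=\Bigl\{\sum\nolimits_{i\in B}y_iy_i'\succeq I/5\Bigr\}.
\]

\begin{lemma}\label{l:gram}
We have $|M-I|_2=\op(1)$ and $\pr(G)\to1$. For every sequence of integrands, $|\hat\theta|=\op(\sigma)$ and $P_n(\hat\delta^2)=\op(\sigma^2)$.
\end{lemma}

\begin{proof}
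We follow Rudelson \cite{Rud}. For symmetric matrices $A_i$ and independent random signs $\varsigma_i$, the matrix Khintchine inequality \cite[Section~7]{MJCFT} states that $\E\tr(\sum\varsigma_iA_i)^{2r}\le(2r)^r\tr(\sum A_i^2)^r$. Let $Y$ have rows $y_i'$, with $i$ ranging over a given index set, and put $H=Y'Y$ and $\Omega=\operatorname{diag}(l_i)$. Since $\Omega^{1/2}YY'\Omega^{1/2}\preceq|H|_2\Omega$, we have $\tr(Y'\Omega Y)^r\le|H|_2^r\sum l_i^r$. By symmetrization and the Cauchy--Schwarz and Jensen inequalities,
\[
\E|H-\E H|_2\le2\sqrt{2r}\,(\E|H|_2)^{1/2}\{nP(l^r)\}^{1/(2r)}\le\sqrt{8\kappa}\,(1+\E|H-\E H|_2)^{1/2}.
\]
So $\E|H-\E H|_2\to0$. Applied to $\{1,\dots,n\}$ and to $B$, this gives the first two claims. The vector $P_n(z\eps\1_{S_0})$ has total variance at most $\eta\sigma^2$, and its mean $-P(z\eps\1_{S_0^c})$ has squared norm at most $\gamma\sigma^2$. The other claims follow.
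\end{proof}

From now on $\pr(G)\ge1/2$. Let $\E^*$ be expectation given $G$, and $\|\cdot\|_p$ the corresponding $L^p$ norm. Given $G$, the variables $X_j$, $j\notin B$, still have law $P$ and are independent of each other and of $X_B$. Let $\E_j$ denote integration over $X_j$ alone.

\begin{lemma}\label{l:es}
Let $F$ be a function of the sample that is bounded on $G$ and unchanged when $X_B$ and $X_{B'}$ are swapped. For $j\notin B$, let $\Delta_j=F-F_j$ on $G$, where $F_j$ does not depend on $X_j$. Then, for $p\ge2$,
\[
\|F-\E^*F\|_p^2\le Cp\,\Bigl\|\sum\nolimits_{j\notin B}(\Delta_j^2+\E_j\Delta_j^2)\Bigr\|_{p/2}.
\]
The same bound holds for $F-\E^*[F\mid X_1]$, with $j=1$ omitted from the sum.
\end{lemma}

\begin{proof}
Let $F^{(j)}$ be obtained from $F$ by resampling $X_j$. By \cite[Theorem~2]{BBLM}, for a function of independent variables, the squared $L^p$ norm of $F-\E F$ is at most $Cp$ times the $L^{p/2}$ norm of $\sum_j\E[(F-F^{(j)})^2\mid X_1,\dots,X_n]$. Apply this given $X_B$. With $\varphi(X_B)=\E[F\mid X_B]$, we obtain the stated bound for $R^2$, where $R=\|F-\varphi(X_B)\|_p$.

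Let $G'$ be the analogue of $G$ for $B'$. By symmetry, $\E[|F-\varphi(X_{B'})|^p\1_{G'}]=\pr(G)R^p$. The triangle inequality gives
\[
\E[\,|\varphi(X_B)-\varphi(X_{B'})|^p\mid G\cap G']\le(2R)^p/\pr(G).
\]
Given $G\cap G'$, the two terms are independent with mean $\E^*F$. Jensen's inequality yields $\|\varphi(X_B)-\E^*F\|_p\le4R$, so that $\|F-\E^*F\|_p\le5R$. For the last claim, argue with $X_1$ fixed and integrate the $p$th powers.
\end{proof}

For $j\notin B$ and $i\ne j$, define on $G$
\[
M_j=M-y_jy_j',\qquad L_j=y_j'M_j^{-1}y_j,\qquad \pi_{ij}=y_i'M_j^{-1}y_j .
\]
We have $|M_j^{-1}|_2\le5$ and $\sum_{i\ne j}\pi_{ij}^2=L_j\le5l_j\le1$. By the Sherman--Morrison formula, $M_j^{-1}y_j=(1+L_j)M^{-1}y_j$. Let $J=\{2,\dots,n\}\setminus B$. As $\sum_j(y_1'M^{-1}y_j)^2\le5l_1$ and $\E_j\pi_{1j}^2\le25l_1/n$,
\begin{equation}\label{eq:row}
\sum\nolimits_{j\in J}(\pi_{1j}^2+\E_j\pi_{1j}^2)\le45\,l_1 .
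\end{equation}
By H\"older's inequality, for $a\ge1$ and nonnegative random variables $A_j$,
\begin{equation}\label{eq:holder}
\E^*\Bigl[\Bigl\{\sum_{j\in J}\bigl(\pi_{1j}^2A_j+\E_j[\pi_{1j}^2A_j]\bigr)\Bigr\}^a\Bigr]\le2\sum_{j\in J}\E^*[(45l_1)^{a-1}\pi_{1j}^2A_j^a].
\end{equation}
If swapping $X_1$ and $X_j$ turns $A_j$ into $A_1$, then also
\begin{equation}\label{eq:swap}
\sum_{j\in J}\E^*[\pi_{1j}^2A_j]=\sum_{j\in J}\E^*[\pi_{j1}^2A_1]\le5\,\E^*[l_1A_1].
\end{equation}

For $b\in L^2(P)$ and invertible $M$, define
\[
U=\sum_{i=1}^ny_ib_i-nP(yb),\qquad w_i=b_i-y_i'M^{-1}U,\qquad Tb(x)=\E^*[y_1'M^{-1}U\mid X_1=x].
\]
The operator $T$ is linear, and the weights $w_i$ satisfy
\begin{equation}\label{eq:calib}
\sum\nolimits_iw_iy_i=nP(yb).
\end{equation}
For $j\notin B$, put $U_j=U-y_jb_j$ and $\vartheta_j=M_j^{-1}U_j$. These do not depend on $X_j$. Since $M_jM^{-1}U=U_j+y_jw_j$, we have $M^{-1}U=\vartheta_j+M_j^{-1}y_jw_j$ on $G$. Therefore
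\begin{equation}\label{eq:loo}
(1+L_j)w_j=b_j-y_j'\vartheta_j,\qquad w_i=(b_i-y_i'\vartheta_j)-\pi_{ij}w_j\quad(i\ne j).
\end{equation}

\begin{lemma}\label{l:w}
The norm of $T$ on $L^2(P)$ tends to zero. The function
\begin{equation}\label{eq:series}
\lambda=\sum_{k\ge1}T^k1
\end{equation}
is bounded for each large $n$. For $b=1+\lambda$, we have $\E^*[w_1\mid X_1]=1$ and, with $W=\max_{j\notin B}|w_j-1|$,
\[
\|w_1-1\|_p^2\le Cp\,\|l_1\|_{p/2}\quad(2\le p\le4r),\qquad \|W\|_4^2\le C\kappa .
\]
\end{lemma}

\begin{proof}
For any $b$, \eqref{eq:loo} gives $|b_1-w_1|\le5\eta|b_1|+|y_1'\vartheta_1|$ on $G$. Moreover, $\E_1(y_1'\vartheta_1)^2\le25|U_1|^2/n$ and $\E|U_1|^2\le n\eta\|b\|^2$. Hence $\|Tb\|\le(5\eta+\sqrt{50\eta})\|b\|$, and the series converges. The function $b=1+\lambda$ solves $b-Tb=1$, which says that $\E^*[w_1\mid X_1]=1$. It is bounded because $|b|\le1+5\eta|b|+\sqrt\eta\,\E^*|\vartheta_1|$ almost everywhere. So $w_1$ is bounded on $G$.

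Apply Lemma~\ref{l:es} to $F=w_1$ given $X_1$. By \eqref{eq:loo}, we can take $\Delta_j=-\pi_{1j}w_j$. Use $w_j^2\le2+2(w_j-1)^2$. Bound the first part by \eqref{eq:row}, and the second by \eqref{eq:holder} with $a=p/2$ followed by \eqref{eq:swap}. The result is
\[
\|w_1-1\|_p^2\le Cp\,\bigl(\|l_1\|_{p/2}+\eta\,\|w_1-1\|_p^2\bigr).
\]
Since $p\eta\le4\sqrt\kappa\to0$, the last term can be absorbed into the left-hand side. With $p=2r$ we find $\|W\|_4^2\le n^{1/r}\|w_1-1\|_{2r}^2\le Cr\{nP(l^r)\}^{1/r}\le C\kappa$.
\end{proof}

We keep $b=1+\lambda$ from now on. Under $\pr$, the pairs $(X_i,w_i)$ are exchangeable, so Lemma~\ref{l:w} implies that $\max_{i\le n}|w_i-1|=\op(1)$.

\begin{lemma}\label{l:sum}
For every sequence of functions $f$ with $\|f\|\le1$,
\[
n^{-1/2}\sum\nolimits_i(w_i-1)f_i=\Op(|P(zf)|)+\op(1).
\]
\end{lemma}

\begin{proof}
Let $\bar f=f\1\{|f|\le\sqrt n\}$. Then $P|f-\bar f|\le n^{-1/2}$, so that $n^{-1/2}\sum_i|f_i-\bar f_i|=\Op(1)$. We may therefore replace $f$ by $\bar f$ on the left-hand side. Also,
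\[
\beta:=\sqrt n\,|P(y\bar f)|\le|P(zf)|+\sqrt\gamma+\sqrt\eta .
\]
By exchangeability, it suffices to treat the sum over $i\le N$, where $N\le\lceil n/2\rceil$. Put $c_i=n^{-1/2}\bar f_i\1\{i\le N\}$, $\xi=\sum_iy_ic_i$ and $F=\sum_i(w_i-1)c_i$. As $|c_i|\le1$ and $\E|c|^2\le1$, we have $\E|c|^4\le2$. Further, $|\E\xi|\le\beta$ and, by symmetrization, $\E|\xi-\E\xi|^4\le C\E(\sum_il_ic_i^2)^2\le C\eta^2$.

No index $i\le N$ lies in $B\cup B'$. Hence $\E^*F=0$ and Lemma~\ref{l:es} applies. By \eqref{eq:loo}, we can take
\[
\Delta_j=(w_j-1)c_j-w_j\sum_{i\ne j}\pi_{ij}c_i=(w_j-1)c_j-w_j(1+L_j)(\xi-y_jc_j)'M^{-1}y_j .
\]
Since $\sum_j(\xi'M^{-1}y_j)^2\le5|\xi|^2$ on $G$,
\[
\sum\nolimits_{j\notin B}\Delta_j^2\le C\{W^2|c|^2+(1+W^2)(|\xi|^2+\eta^2|c|^2)\}.
\]
Lemma~\ref{l:es} with $p=2$, the Cauchy--Schwarz inequality and Lemma~\ref{l:w} give $\E^*F^2\le C(\kappa+\eta+\beta^2)$. As $\pr(G)\to1$, the claim follows.
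\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
By Lemma~\ref{l:gram}, we may work on the event that all sample points lie in $S_0$ and $M$ is invertible. The estimator is well-defined there. By \eqref{eq:calib}, $n^{-1}\sum_iw_iz(X_i)$ equals the deterministic vector $\tau=P(zb\1_{S_0})$. Choose a unit vector $u$ with $u'\{\tau-P(z)\}=|\tau-P(z)|$. Lemma~\ref{l:sum} for $v=u'z$ gives
\[
|\tau-P(z)|=n^{-1}\sum\nolimits_i(w_i-1)v_i+(P_n-P)(v)=\Op(n^{-1/2}).
\]
At the sample points, $w_i-\lambda_i$ agrees with an element of $\F$. By \eqref{eq:basic} and Lemma~\ref{l:gram},
\[
n^{-1}\sum\nolimits_iw_i\eps_i=P_n(\lambda\hat\eps)+\tau'\hat\theta=P_n(\lambda\hat\eps)+\hat\mu-\mu+\op(\sigma/\sqrt n).
\]
By Lemma~\ref{l:sum} for $\eps/\sigma$, the left-hand side is $P_n(\eps)+\op(\sigma/\sqrt n)$. This proves \eqref{eq:exp}.

To identify $\lambda$, take the conditional expectation of the first identity in \eqref{eq:loo}. This gives $\lambda=\bar L+\Gamma+y'\E^*\vartheta_1$, where
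\[
\bar L(x)=\E^*[L_1\mid X_1=x],\qquad \Gamma(x)=\E^*[(w_1-1)L_1\mid X_1=x].
\]
On $S_0$, the term $y'\E^*\vartheta_1$ agrees with an element of $\F$. So $\bar L+\Gamma$ is an effective leverage. Since $\hat\sigma^2\le P_n(\eps^2)$, the Cauchy--Schwarz inequality shows that any function within $o(n^{-1/2})$ of it in $L^2(P)$ is one too.

\emph{Part (i).} Here $P(l^4)=o(1/n)$. Since $l=q/n+1/n$ on $S_0$, it suffices to show that $\|\Gamma\|$ and $\|\bar L-l\|$ are $o(n^{-1/2})$.

For $j\in J$, let $M_{1j}=M_1-y_jy_j'$ and $\Delta_j=L_1-y_1'M_{1j}^{-1}y_1$. Two uses of the Sherman--Morrison formula give $|\Delta_j|\le(y_1'M_{1j}^{-1}y_j)^2\le4\pi_{1j}^2$. Thus $\Delta_j^2\le C\pi_{1j}^2l_1l_j$. Apply Lemma~\ref{l:es} and \eqref{eq:holder} with $a=4/3$, and note that $l_1^{5/3}l_j^{4/3}\le l_1^3+l_j^3$. By \eqref{eq:row} and \eqref{eq:swap},
\[
\E^*|L_1-\bar L(X_1)|^{8/3}\le C\sum\nolimits_{j\in J}\E^*[\pi_{1j}^2(l_1^3+l_j^3)]\le CP(l^4).
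\]
Since $w_1-1$ is conditionally centered, Lemma~\ref{l:w} gives
\[
\|\Gamma\|\le\|w_1-1\|_8\,\|L_1-\bar L(X_1)\|_{8/3}\le CP(l^4)^{1/2}=o(n^{-1/2}).
\]

Next, with $D=M_1-I$,
\begin{equation}\label{eq:res}
L_1=l_1-y_1'Dy_1+y_1'DM_1^{-1}Dy_1 .
\end{equation}
Every symmetric matrix $A$ satisfies
\begin{equation}\label{eq:frob}
\|y'Ay\|^2\le\eta P(|Ay|^2)\le\eta|A|_F^2/n .
\end{equation}
The matrix $A_0=\E D$ is negative semidefinite, so $|A_0|_F\le-\tr A_0\le\gamma+\eta$. For $A_1=\E^*D-A_0$ we have
\[
|A_1|_F^2=\E^*\tr\{A_1(D-A_0)\}\le(2n\|y'A_1y\|^2)^{1/2}\le\sqrt{2\eta}\,|A_1|_F .
\]
Thus $|\E^*D|_F\to0$. By \eqref{eq:frob}, the middle term of \eqref{eq:res} contributes $o(n^{-1/2})$ to $\bar L$ in $L^2(P)$. The contribution of the last term lies between $0$ and $10\,\E|Dy(x)|^2\le10\{y(x)'A_0^2y(x)+\rho(x)\}$, where
\[
\rho(x)=n\int\{y(x)'y(u)\}^2\,l(u)\,P(du).
\]
The term in $A_0^2$ is handled by \eqref{eq:frob}. Since $n\int\{y(x)'y(u)\}^2P(du)\le l(x)$, the Cauchy--Schwarz inequality and $l(x)l(u)^2\le l(x)^3+l(u)^3$ give $P(\rho^2)\le2P(l^4)$. This proves (i).

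\emph{Part (ii).} Put $\zeta=n^{-1/4}$, so that $\sup\ell=O(\zeta)$. We may take $r=5$ and $\kappa=1/\log n$. Then $S_0=S$ and $nP(yy')=I$. We must show that, up to $o(\zeta^2)$ in $L^2(P)$,
\[
\bar L=l+\rho\qquad\text{and}\qquad\Gamma=\rho_3,\quad\text{where }\rho_3(x)=n\int\{y(x)'y(u)\}^3P(du).
\]
Write $\E_x$ and $\E_x^*$ for expectations given $X_1=x$; the bounds on them below are uniform in $x$. For $j\ge2$, let $a_j=y_1'y_j$. Then $a_j=O(\zeta)$, $\E_xa_j=1/n$ and $\E_xa_j^2=l(x)/n$. Put
\[
Z_1=\sum\nolimits_{j\ge2}(a_j-1/n),\qquad Z_2=\sum\nolimits_{j\ge2}(a_j^2-l_1/n),
\]
and note that $Dy_1=\sum_{j\ge2}(y_ja_j-y_1/n)-y_1/n$. Expanding moments of sums of independent centered terms, we find
\[
\E_xZ_1^4=O(\zeta^2),\quad \E_xZ_2^2=O(\zeta^3),\quad \E_x|Dy_1|^4=O(\zeta^4),
\]
\[
\E_x|Dy_1|^2=\rho(x)+O(\zeta/n),\qquad \E_x[Z_1Z_2]=\rho_3(x)+O(\zeta/n).
\]
The matrix $M_1^{-1}\1_G/\pr(G)-I$ is independent of $X_1$. Its operator norm is bounded and tends to zero in probability. By the Cauchy--Schwarz inequality, $\E_x^*[y_1'DM_1^{-1}Dy_1]=\rho(x)+o(\zeta^2)$. The middle term of \eqref{eq:res} is treated as in (i), and the formula for $\bar L$ follows.

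Apply Lemma~\ref{l:es} to $F=w_1+Z_1$ given $X_1$, with
\[
\Delta_j=a_j-\pi_{1j}w_j=y_1'(I-M_j^{-1})y_j-\pi_{1j}(w_j-1).
\]
We have $\sum_{j\in J}\E^*\Delta_j^2=O(\zeta)\,\E^*[\,|I-M_1^{-1}|_2^2+W^2]=o(\zeta)$. Also $\E_x^*Z_1=o(\zeta^{1/2})$, because $\E_xZ_1=0$ and $\pr(G)\to1$. Hence $\|w_1-1+Z_1\|_2=o(\zeta^{1/2})$. By \eqref{eq:res}, $\E_x^*(L_1-l_1+Z_2)^2=O(\zeta^4)$. The Cauchy--Schwarz inequality now shows that $\Gamma(x)=\E_x^*[(w_1-1)(L_1-l_1)]$ is within $o(\zeta^2)$ of $\E_x^*[Z_1Z_2]$ in $L^2(P)$. Finally, $\E_x[|Z_1Z_2|\1_{G^c}]=O(\zeta^2)\,\pr(G^c)^{1/4}$ by H\"older's inequality, so $\E_x^*[Z_1Z_2]=\rho_3(x)+o(\zeta^2)$.

\emph{Part (iii).} If $\phi$ is a symmetry, then $z\circ\phi=Oz$ almost everywhere for an orthogonal matrix $O$, and hence $y\circ\phi=Oy$. Applying $\phi$ to all sample points preserves their law and the event $G$. It follows that $T(g\circ\phi)=(Tg)\circ\phi$ for all $g\in L^2(P)$. By \eqref{eq:series}, $\lambda\circ\phi=\lambda$ almost everywhere. Thus $\lambda\in\F$, and it can be replaced by zero.
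\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
For deterministic $g$, we have $\E\exp(-\sum_ig_i^2)=\{1-P(1-e^{-g^2})\}^n$. So $\sum_ig_i^2=\op(1)$ if and only if $nP\{\min(g^2,1)\}\to0$, which explains the form \eqref{eq:crit}. Sufficiency in both statements follows from \eqref{eq:exp} and
\[
\sqrt n\,|P_n(\lambda\hat\eps)|=\sqrt n\,|P_n(g\hat\eps)|\le\Bigl(\sum\nolimits_ig_i^2\Bigr)^{1/2}P_n(\eps^2)^{1/2}.
\]

For necessity, we construct an unfavorable integrand by Huber's regression with concomitant scale \cite[Chapter~7]{Huber}. Let $\psi(s)=\max\{-1,\min(s,1)\}$ and $\Psi(s)=\int_0^s\psi$. Minimize
\[
tP[\Psi\{(\lambda-v)/t\}]+t/(2n)\qquad\text{over }v\in\F,\ t\ge1/n .
\]
The minimum is attained, since the function is continuous and $t\Psi(s/t)\ge\max(0,|s|-t/2)$ makes its sublevel sets bounded. At a minimizer, put $g=\lambda-v$ and $f=\psi(g/t)$. Differentiating in $v$ shows that $f$ is orthogonal to $\F$. Differentiating in $t$, and using $\Psi(s)-s\psi(s)=-\psi(s)^2/2$, shows that $nP(f^2)\le1$, with equality if $t>1/n$. Indices $n$ with $f=0$ have $g=0$ and can be disregarded.

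Take $f$ as the integrand, so that $\eps=f$ and $n\sigma^2\le1$. By \eqref{eq:exp}, the variable $Y=|\sum_ig_i(f_i-\hat\delta_i)|$ is $\Op(1)$ under (R) and $\op(1)$ under (L). By Lemma~\ref{l:gram}, $\sum_i\hat\delta_i^2=\op(1)$. Pointwise,
\[
tf^2\le gf,\qquad |g|\le t|f|+gf,\qquad g^2\le t\,gf+(gf)^2 .
\]
Let $\Sigma=\sum_ig_if_i$. The second inequality gives
\[
\Bigl|\sum\nolimits_ig_i\hat\delta_i\Bigr|\le\Bigl\{t\Bigl(\sum\nolimits_if_i^2\Bigr)^{1/2}+\Sigma\Bigr\}\Bigl(\sum\nolimits_i\hat\delta_i^2\Bigr)^{1/2}=(t+\Sigma)\,\op(1).
\]
Hence $\Sigma\le2Y+t/4$ with probability tending to one. If $t>1/n$, then $\sum_if_i^2$ has mean $1$ and second moment at most $2$. By the Paley--Zygmund inequality, $\Sigma\ge t\sum_if_i^2\ge t/2$ with probability at least $1/8$. For such $n$, therefore, $\pr(Y\ge t/8)\ge1/8-o(1)$.

Since $t$ is deterministic, (R) implies $t=O(1)$ and then $\Sigma=\Op(1)$. Likewise, (L) implies $t\to0$ and $\Sigma=\op(1)$. The bound $\sum_ig_i^2\le t\Sigma+\Sigma^2$ completes the proof.
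\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
By the Lindeberg--Feller theorem \cite[Theorem~5.12]{Kal}, Condition~\ref{c:lin} is equivalent to $\sqrt nP_n(\eps)/\sigma\dto\mathcal N(0,1)$. With Theorem~\ref{t:rate}, this gives (i). Condition~\ref{c:lin} also implies $P_n(\eps^2)/\sigma^2\to1$ in probability, by the weak law for triangular arrays in \cite[Proposition~1]{PS}. So (iii) follows from \eqref{eq:basic} and Lemma~\ref{l:gram}.

For (ii), suppose that $g=\lambda-v$ satisfies \eqref{eq:tight}, and consider integrands with $\sigma=1$ that satisfy Condition~\ref{c:lin}. By \eqref{eq:exp} and Lemma~\ref{l:gram},
\begin{equation}\label{eq:shift}
\sqrt n(\hat\mu-\mu)=\sqrt nP_n(\eps)-\sqrt nP_n(g\eps)+\op(1).
\end{equation}
Choose $a\to0$ so slowly that $\bar\eps=\eps\1\{|\eps|\le a^2\sqrt n\}$ satisfies $\|\eps-\bar\eps\|=o(a^2)$. Then $\eps=\bar\eps$ on the sample with probability tending to one. On that event, the points with $|g_i|>a$ contribute at most $a\sum_ig_i^2=\op(1)$ to $\sqrt nP_n(g\eps)$. Under \eqref{eq:small}, the other points contribute $\op(1)$ by the Cauchy--Schwarz inequality. This proves sufficiency.

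Conversely, assume (N). Since $P$ is atomless, Lyapunov's convexity theorem provides a function $\eps^0$ with values $\pm1$ that is orthogonal to $\F$. If $\eps$ is orthogonal to $\F$ with norm one and $c\to0$, then $\eps^0$ and $\eps^0+c\eps$ both satisfy Condition~\ref{c:lin}. By linearity, the error for $\eps$ is $\Op(c^{-1}n^{-1/2})$. As $c\to0$ was arbitrary, (R) holds. Theorem~\ref{t:rate} then provides $g=\lambda-v$ satisfying \eqref{eq:tight}.

Put $u=g\1\{|g|\le1\}$. The variance of $\sum_iu_i^2$ is at most its mean, so \eqref{eq:tight} implies $n\|u\|^2=O(1)$. For integrands as in \eqref{eq:shift}, the argument above lets us replace $g\eps$ by $u\bar\eps$ there. The variable $\sqrt nP_n(u\bar\eps)$ has variance at most $a^4n\|u\|^2\to0$ and mean $\sqrt nP(u\eps)+o(1)$. Thus (N) forces
\begin{equation}\label{eq:nobias}
\sqrt nP(u\eps)/\sigma\to0\quad\text{whenever Condition~\ref{c:lin} holds.}
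\end{equation}

Let $\tilde u=u-\Pi u$. Given $t\to0$, take $f=\tilde u\1\{|\tilde u|\le t\}$ and $\eps=f-\Pi f$. Then $P(u\eps)=\|f\|^2$, and so $\|f\|^2\le\sigma\|u\|$ and $\sigma\le\|f\|\le\|u\|$. On $S_0$, both $|\Pi u|$ and $|\Pi f|$ are at most $\sqrt{n\eta}\,\|u\|\to0$. Moreover,
\[
P(\eps^2\1_{S_0^c})\le2t^2P(S_0^c)+2\gamma\|f\|^2=o(1/n).
\]
Suppose $n\|f\|^2$ stayed away from zero along a subsequence. Then so would $n\sigma^2$, and Condition~\ref{c:lin} would hold along it; use $\eps^0$ at the other indices. As $\sqrt nP(u\eps)/\sigma\ge\sqrt n\|f\|$, this would contradict \eqref{eq:nobias}. So $\sum_if_i^2=\op(1)$.

Finally, $\tilde g=g-\Pi u$ lies in $\lambda+\F$ and satisfies \eqref{eq:tight}. On $S_0$ and for large $n$, $|\tilde g|\le t$ implies $|g|\le1$ and hence $\tilde g=f$. Thus $\tilde g$ also satisfies \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:empty}]
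Take $f=\1_A$, and put $v=\Pi f$ and $s=n\|v\|^2$. Then $5\le s=O(1)$ and $\sigma^2=O(1/n)$. The probability that no sample point falls in $A$ stays away from zero. On that event $\hat\mu=0$ whenever it is defined, so that
\[
-n\{\hat\mu-\mu-P_n(\eps)\}=n\{P(A)-P_n(v)\}.
\]
Given the event, the sample points are independent with law $P(\cdot\mid A^c)$. Since $P(v)=P(A)$ and $P(v\1_A)=\|v\|^2$, the right-hand side has conditional mean $s+o(1)$ and conditional variance at most $s+o(1)$. By Chebyshev's inequality, it exceeds $1$ with conditional probability at least $1/2$ for large $n$. Under (L), the left-hand side would be $\op(1)$.
\end{proof}

\end{document}
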